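\documentclass{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\grad}{\nabla}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Cox Regression at the Cost of Empirical Risk Minimization}
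\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the penalized Cox partial likelihood of $N$ patients can be optimized to accuracy $\eps$ with $\Ot((N+\sqrt{N\kappa})\log(1/\eps))$ inner products, vector additions and proximal steps. Here $\kappa$ is the largest squared norm of a feature vector divided by the strong convexity of the penalty. Up to logarithmic factors, this is what accelerated variance reduction costs for logistic regression. The bound holds for every dataset, and involves no mixing time and no bound on the hazard ratios. It extends to log-likelihoods computed by a sum-product recursion with bounded memory, such as Cox models with time-dependent covariates and Conditional Random Fields on arbitrarily long chains.

The algorithm follows a central path and makes two random draws per step. The first updates a recursive gradient estimate. The second selects the few terms of the recursion whose linear approximation must be recomputed. One energy inequality controls both the gradient error and the number of recomputations.
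\end{abstract}

\smallskip
\noindent \textbf{Keywords.} Convex Optimization, Variance Reduction, Central Path, Survival Analysis, Conditional Random Fields

\section{Introduction}
\label{sec:intro}

Logistic regression and the model of~\cite{cox} are routinely fitted to the same large cohorts, yet the known bounds on the cost of fitting them are far apart. Consider $N$ patients with features $x_i\in\R^d$ and observed times $y_i$. Let $D$ be the set of the $n$ patients whose time is a failure, and let $R_i=\{j:y_j\ge y_i\}$ be the risk set of patient $i$. The penalized Cox estimator minimizes
\begin{equation}
\label{eq:cox}
\frac1n\sum_{i\in D}\Big[-x_i^\top\theta+\log\sum_{j\in R_i}\exp(x_j^\top\theta)\Big]+\mathrm{pen}(\theta).
\end{equation}
Suppose that $\|x_i\|^2\le L$ and that the penalty is $\mu$-strongly convex, and put $\kappa=L/\mu$.

For Empirical Risk Minimization (ERM) with a smooth loss, variance reduction costs $O(N+\kappa)$ vector operations per digit of accuracy~\citep{svrg}, and $\Ot(N+\sqrt{N\kappa})$ with acceleration~\citep{catalyst,katyusha}. These bounds rely on each term of the objective involving a single observation. One term of~\eqref{eq:cox} may involve all of them. Its gradient is then as expensive as the full gradient, which cumulative sums provide in $O(N)$ vector operations. The natural baseline is therefore the accelerated full gradient method, with a cost of $N\sqrt\kappa$ per digit.

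\cite{achab} set out to bring variance reduction to~\eqref{eq:cox}, and named Conditional Random Fields (CRF) as the next target. They estimate the gradient of each term with a Markov chain. Their method converges linearly in the number of phases, but the lengths of the chains grow geometrically, so that the total cost grows at least like $1/\eps$. This leaves their motivating question open: \emph{can the Cox model be fitted at the cost of ERM?}

We show that it can, for every dataset. The only property of~\eqref{eq:cox} that we use is that its normalizing sums obey a recursion with little memory. Consider \emph{nodes} $1,\dots,N$. Node $i$ owns a set $E_i$ of one or two \emph{arcs}. An arc $e\in E_i$ carries a feature $x_e\in\R^d$, an offset $b_e\in\R$, and a set $S_e\subset\{i+1,\dots,N\}$ of at most two \emph{successors}. Define, from $i=N$ down to $i=1$,
\begin{equation}
\label{eq:rec}
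Z_i(\theta)=\sum_{e\in E_i}\exp(b_e+x_e^\top\theta)\prod_{j\in S_e}Z_j(\theta).
\end{equation}
Given a probability vector $q$ on the nodes and a convex function $h$, we study the problem
\begin{equation}
\label{eq:F}
\min_{\theta\in\R^d}F(\theta)=f(\theta)+h(\theta)\quad\text{with}\quad f(\theta)=\sum_{i=1}^Nq_i\log Z_i(\theta).
\end{equation}
The \emph{width} of the recursion is the least $w\ge1$ such that, for each $i$, the arcs of the nodes $1,\dots,i$ have at most $w$ distinct successors larger than $i$. It is the number of values kept in memory while~\eqref{eq:rec} is evaluated. Once the patients are sorted by time, the Cox model is the case $Z_i=\exp(x_i^\top\theta)+Z_{i+1}$, of width $1$, with the linear part of~\eqref{eq:cox} placed in $h$.

Our main result, Theorem~\ref{thm:1}, solves~\eqref{eq:F} with $\Ot(w^2(N+\sqrt{N\kappa})\log(1/\eps))$ vector operations. In particular, for $\kappa=O(N)$, the elastic-net Cox estimator is computed in time nearly linear in the size $Nd$ of the data.

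\section{Comparison with previous work}
\label{sec:previous}

\paragraph{SGD techniques.}
The rate $N+\sqrt{N\kappa}$ is optimal for black-box finite sums~\citep{woodworth}, and it is our benchmark. Our gradient estimate is the recursive one of SARAH~\citep{sarah}. The analysis of SARAH shows that the increments of this estimate are paid for by the decrease of its norm. Inequality~\eqref{eq:energy} below is a proximal version of that observation, with a forcing term. We accelerate by the inexact proximal point method, as in~\cite{catalyst} and~\cite{frostig}.

\paragraph{Numerically hard gradients.}
Coordinate descent solvers for~\eqref{eq:cox}, such as that of~\cite{coxnet}, work with full passes over the patients. Besides~\cite{achab}, stochastic approaches include methods for compositions of finite sums~\citep{lian,wang} and multilevel debiasing~\citep{blanchet}. Recently, \cite{gladin} obtained a mean squared error $\Ot(T^{-4/5})$ after $T$ cheap steps by grouping risk sets. The constants in these analyses depend on the dispersion of the weights $\exp(x_j^\top\theta)$, for which the usual a priori bounds are exponential in the range of the linear predictor. The method of~\cite{tarkhan} uses small strata, and so minimizes a different criterion. For CRF, \cite{schmidt} apply variance reduction with a whole sequence as the unit of sampling. Subsampling inside one long sequence, as in~\cite{foti} for hidden Markov models, relies on the chain forgetting its past.

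\paragraph{A single log-sum-exp.}
Even with one risk set, the problem is closely related to minimizing $\max_jx_j^\top\theta$ over the unit ball. Smoothing that problem to accuracy $\epsilon$ gives $\kappa\approx\epsilon^{-2}$. With this dictionary, and up to logarithms, the first-order running times known to us for dense data are
\begin{center}
\begin{tabular}{ll}
\cite{cjst} & $Nd+\sqrt{Nd(N+d)\kappa}$\\
\cite{ball} & $Nd\kappa^{1/3}+d\sqrt{N\kappa}$\\
\cite{newball} & $Nd+Nd^{2/3}\kappa^{1/3}+d\kappa$\\
\cite{kos} & $Nd\kappa^{1/3}+\kappa$
\end{tabular}
\end{center}
For $\kappa=N$ and $d=N^c$ with $c<1$, each of them exceeds our bound $Nd+d\sqrt{N\kappa}$ by a power of $N$. The lower bound of~\cite{ball} concerns general convex functions that are queried one at a time. It does not apply here, because we take inner products with linear combinations of many features.

\paragraph{Interior point methods.}
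Several of our tools come from robust interior point methods. Lazy Hessians, an exponential potential for centrality, and sampling coordinates according to the square of the step appear in~\cite{cls}; see~\cite{lsz} for self-concordant blocks. Sketches are used to detect moving coordinates by~\cite{tall}. Our data structure is a form of nested dissection~\citep{george}, and is close to the multiscale representation and sampling tree of~\cite{dly}. These methods solve Newton systems in all the variables. Here the $d$ dense feature columns would enter every separator, and the bound of~\cite{dly} would be of order $Nd^2$.

\paragraph{Our setting.}
We never solve a linear system in $\theta$. The new observation is that the SARAH inequality also bounds the length of the stochastic trajectory \emph{in the metric of the barrier}. This length is what determines the number of lazy updates. A first-order method can therefore follow the central path while recomputing each term of the recursion only a polylogarithmic number of times per phase, on average.

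\section{A doubly stochastic path-following algorithm}
\label{sec:algo}

We call the algorithm 2SPF. We first describe it in terms of two random draws, and then explain how to perform them cheaply. The constants $L$ and $G$ are those of Assumptions~\ref{ass:1} and~\ref{ass:2} below. Rescaling $\theta$, we take $L=1$, so that $\mu=1/\kappa$. For a large enough absolute constant $C_0$, we set
\[
\Lambda=\lceil C_0\log N\rceil,\qquad m=\Lambda^{17}N\ \text{ (phase length)},\qquad\gamma=1/\Lambda\ \text{ (step size)}.
\]

\subsection{2SPF: a meta-algorithm}

\paragraph{Flows.}
Let $X$ be the matrix with rows $x_e^\top$. Let $A$ be the arc--node matrix given by $(Au)_e=\sum_{j\in S_e}u_j-u_i$ for $e\in E_i$. For a vector $r$ indexed by the arcs, $r_i$ denotes its block on $E_i$, and $r_{i+}$ the sum of that block. A \emph{flow} is a vector $r>0$ with $A^\top r=-q$, that is, $r_{j+}=q_j+\sum_{e:j\in S_e}r_e$ for all $j$. The variational formula for log-partition functions (see~\citealp{wj}, and Lemma~\ref{lem:flows}) reads
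\begin{equation}
\label{eq:dual}
f(\theta)=\max_{r\text{ flow}}\ \ip r{X\theta}-\phi(r),\qquad
\phi(r)=\sum_i\phi_i(r_i),\qquad\phi_i(r_i)=\sum_{e\in E_i}r_e\Big(\log\frac{r_e}{r_{i+}}-b_e\Big).
\end{equation}
We add a barrier of weight $t>0$ and put $\psi_{i,t}(r_i)=\phi_i(r_i)-t\sum_{e\in E_i}\log r_e$.

\paragraph{States.}
A \emph{state} is a tuple $(\theta,r,v,t)$ where $r$ is a flow, $v\in X\theta+\range A$ and $t>0$. To each node we attach
\[
H_i=\grad^2\psi_{i,t}(r_i),\qquad\xi_i=v_i-\grad\psi_{i,t}(r_i),\qquad
s_i=\big(\xi_i^\top H_i^{-1}\xi_i/t\big)^{1/2},\qquad\omega_i=\frac1m\exp(\Lambda^4s_i).
\]
If all the residuals $\xi_i$ vanish, then $r$ solves~\eqref{eq:dual} with the barrier added. A state is \emph{centered} if
\begin{equation}
\label{eq:centered}
\Omega:=\sum_i\omega_i\le\Lambda^{-8}\qquad\text{and}\qquad
\cE:=\frac{\|\prox_{\gamma h}(\theta-\gamma X^\top r)-\theta\|^2}{\gamma t}\le\Lambda^{-12}.
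\end{equation}
It is \emph{well centered} if both bounds hold with their right-hand sides divided by $4$. When $\mu\ge1/N$, a centered state gives an $O(Nt)$-minimizer of $F$ (Lemma~\ref{lem:gap}).

\paragraph{Phases.}
A phase starts from a centered state $(\theta^0,r^0,v^0,t)$ and moves the barrier weight to some $t'\in[t/2,2t]$, through the values $t_k=t(t'/t)^{k/m}$. Each node stores a positive definite matrix $\bar H_i$, two vectors $o_i,c_i$ and a number $\bar\omega_i$. Let $\bar H$ be the block diagonal matrix of the $\bar H_i$. At time $k$, the pair $(r^k,v^k)$ is defined implicitly by the linear system
\begin{equation}
\label{eq:model}
A^\top r^k=-q,\qquad v^k\in X\theta^k+\range A,\qquad v^k=\bar H(r^k-r^0)+o+kc.
\end{equation}
Let $\Pi$ be the orthogonal projection onto $\ker(A^\top\bar H^{-1/2})$. The system has a unique solution, given by
\begin{equation}
\label{eq:solution}
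\bar H^{1/2}(r^k-r^0)=\Pi\bar H^{-1/2}(X\theta^k-o-kc).
\end{equation}
To \emph{refresh} node $i$ at time $k$, we evaluate $H_i,\xi_i,\omega_i$ at $(r_i^k,v_i^k,t_k)$ and set
\[
\bar H_i\gets H_i,\qquad\bar\omega_i\gets\omega_i,\qquad c_i\gets-\omega_i\xi_i,\qquad
o_i\gets v_i^k-\bar H_i(r_i^k-r_i^0)-kc_i.
\]
By the choice of $o_i$, a refresh does not change $(r^k,v^k)$. The drift $c_i$ then removes a fraction $\omega_i$ of the measured residual at each later step.

Step $k$ leads from time $k$ to time $k+1$. With the values stored during that step, we write
\begin{equation}
\label{eq:step}
\Delta^k=\prox_{\gamma h}(\theta^k-\gamma g^k)-\theta^k,\qquad
\eta^k=\bar H^{1/2}(r^{k+1}-r^k)=\Pi\bar H^{-1/2}(X\Delta^k-c),
\end{equation}
where $g^k$ is the current estimate of $X^\top r^k$, and
\begin{equation}
\label{eq:rate}
\ell_{i,k}=\|\eta_i^k\|/\sqrt t,\qquad\lambda_{i,k}=\Lambda^7\big(m\,\ell_{i,k}^2+\bar\omega_i\big).
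\end{equation}
Thus $\ell_{i,k}$ is the distance traveled by node $i$, and $\lambda_{i,k}$ is the rate at which it will be refreshed.

\begin{algorithm}
\caption{One phase}
\label{alg:phase}
\small
\begin{algorithmic}[1]
\REQUIRE Centered state $(\theta^0,r^0,v^0,t)$, target $t'\in[t/2,2t]$
\STATE \textbf{Initialize:} $g^0\gets X^\top r^0$ and refresh all nodes at time $0$
\FOR{$k=0$ {\bfseries to} $m-1$}
\STATE $\theta^{k+1}\gets\prox_{\gamma h}(\theta^k-\gamma g^k)$
\STATE Draw $\zeta^k$ with mean $X^\top(r^{k+1}-r^k)$ and set $g^{k+1}\gets g^k+\zeta^k$
\STATE Mark each node $i$ independently with probability $1-\exp(-\lambda_{i,k})$
\STATE Refresh the marked nodes at time $k+1$
\ENDFOR
\STATE \textbf{Return} $(\theta^m,r^m,v^m,t')$ if it is a well centered state; otherwise restart from line~1
\end{algorithmic}
\end{algorithm}

An attempt is also abandoned, and restarted with new randomness, if a block $r_i^k$ to be refreshed is not positive, or if line~5 calls for more than $m$ candidates in total (see Section~\ref{sec:marks}).

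The rate~\eqref{eq:rate} serves two purposes. Since $m\ell^2+1/m\ge2\ell$, a node is unlikely to travel far between two refreshes. And since we will show that $\sum_{i,k}\ell_{i,k}^2$ is small, there is less than one refresh per step on average.

\paragraph{Outer loop.}
We write \textsc{Move}$(t^\star)$ for a shortest nonempty sequence of phases that takes the weight from $t$ to $t^\star$. It has at most $1+|\log_2(t^\star/t)|$ phases. A phase needs strong convexity at least $1/N$. Algorithm~\ref{alg:outer} provides it by adding a quadratic term to $h$.

\begin{algorithm}
\caption{Doubly stochastic path following (2SPF)}
\label{alg:outer}
\small
\begin{algorithmic}[1]
\REQUIRE Strong convexity $\mu$, bound $G$, accuracy $\eps$
\STATE Put $\beta=1/N$, $\alpha=\sqrt{\mu/(\mu+\beta)}$, $G_l=2G(1-\alpha/4)^{2l}$ and $h_l=h+\frac\beta2\|\cdot-p_l\|^2$
\STATE \textbf{Initialize:} $\vartheta_0=\vartheta'_0=p_0=0$, and compute a state centered for $h_0$ (Lemma~\ref{lem:init})
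\FOR{$l=0,1,\dots$}
\STATE \textsc{Move}$\big(\alpha^2G_l/(352N)\big)$ with $h_l$ in place of $h$
\STATE $\vartheta_{l+1}\gets\prox_{\gamma h_l}(\theta-\gamma X^\top r)$, where $(\theta,r)$ belongs to the current state
\STATE \textbf{Return} $\vartheta_{l+1}$ if $2G_l\le\alpha^2\eps$
\STATE $\vartheta'_{l+1}\gets\vartheta_l+(\vartheta_{l+1}-\vartheta_l)/\alpha$ and $p_{l+1}\gets(\vartheta_{l+1}+\alpha\vartheta'_{l+1})/(1+\alpha)$
\STATE \textsc{Move}$\big(32\Lambda^{12}G_l/\alpha^2\big)$ with $h_l$ in place of $h$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Implementation of the two draws}
\label{sec:tree}

We maintain an orthogonal transformation of the rows of $\bar H^{-1/2}[A,\,X,\,-o,\,-c]$. Take a balanced binary tree whose vertices are intervals $I$ of nodes and whose leaves are single nodes. A column of $A$ is \emph{internal} to $I$ if all its nonzero entries lie on arcs owned by nodes of $I$.

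A leaf receives the rows of its own arcs. Any other interval receives the rows passed to it by its two children. Using two successive QR factorizations, $I$ applies an orthogonal matrix $Q_I$ to the rows it receives, so as to split them into three groups:
\begin{itemize}
\item \emph{pivot} rows, whose restrictions to the columns internal to $I$ are linearly independent;
\item \emph{passed} rows, which vanish on these columns and are linearly independent on the other columns of $A$;
\item \emph{free} rows, which vanish on all the columns of $A$.
\end{itemize}
For a free row $\nu$, we write $a_\nu\in\R^{d+2}$ for its last $d+2$ entries, and $\tilde x_\nu\in\R^d$ for its entries in the columns of $X$. At step $k$, we put $z=(\Delta^k,0,1)\in\R^{d+2}$.

\subsubsection{The gradient increment}
\label{sec:grad}

Let $\bar L=\sum_\nu\|\tilde x_\nu\|^2$, where the sum is over all free rows. We draw $\nu$ with probability $\|\tilde x_\nu\|^2/\bar L$ and set
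\[
\zeta^k=\bar L\,(a_\nu^\top z)\,\tilde x_\nu/\|\tilde x_\nu\|^2\qquad(\zeta^k=0\text{ if }\bar L=0).
\]

\subsubsection{The marks}
\label{sec:marks}

A Gaussian sketch, drawn once per attempt and specified in Appendix~\ref{app:tree}, gives an estimate $\widehat M_I$ of $M_I=\sum_{i\in I}\|\eta_i^k\|^2$ for any interval $I$ of the tree. Let $\widehat M$ be the estimate at the root. We generate two kinds of \emph{candidates}.

First, we draw a Poisson number of walks from the root, with mean $2\Lambda^7m\widehat M/t$. A walk chooses each child with probability proportional to its estimate. When it reaches the leaf $i$, we compute the probability $\hat p_i$ of the path it took, and we mark $i$ with probability $\min\{1,\|\eta_i^k\|^2/(2\widehat M\hat p_i)\}$.

Second, we draw a Poisson number of nodes, with mean $\Lambda^7\sum_i\bar\omega_i$. Each is chosen proportionally to $\bar\omega_i$ and is marked.

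\section{Theoretical guarantees}
\label{sec:theory}

\paragraph{Definitions.}
A \emph{source} is a node with $q_i>0$. A \emph{configuration} $P$ is obtained by choosing a source, then one of its arcs, then one arc at each successor of that arc, and so on. Its feature is $x_P=\sum_{e\in P}x_e$. The norm $\|\cdot\|$ is Euclidean, and $\prox_{\gamma h}(u)$ is the minimizer of $\gamma h+\frac12\|\cdot-u\|^2$.

\paragraph{Notations.}
A \emph{vector operation} is an inner product or a linear combination of two vectors of $\R^d$, or one evaluation of the proximal operator of a positive multiple of $h$. A \emph{scalar operation} is an exact arithmetic operation, a comparison, an evaluation of $\exp$, $\log$ or a square root, or the draw of a uniform, Gaussian or Poisson variable. A \emph{unit} of cost is $O(w^2\Lambda^5)$ vector operations and $O(w^3\Lambda^5)$ scalar operations. The notation $\Ot$ hides a fixed power of $\log(N+\kappa)$.

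\paragraph{Assumptions.}

\begin{assump}
\label{ass:1}
We have $N\ge2$, and $q_i\ge1/N$ at every source. Every node is met by some configuration, and no configuration meets a node twice. A number $L>0$ is known such that $\|x_P\|^2\le L$ for all configurations $P$.
\end{assump}

\begin{assump}
\label{ass:2}
The function $h$ is proper, closed and convex. A number $G\ge1$ is known such that $F(0)-\inf F\le G$ and $|b_e|\le G$ for all arcs $e$.
\end{assump}

The Hessian of $f$ is an average of covariance matrices of $x_P$. Hence $f$ is convex and $L$-smooth.

\paragraph{Theorems.}
The first result treats the strongly convex case, and the second the convex case.

\begin{theorem}
\label{thm:1}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, suppose that $h$ is $\mu$-strongly convex. Let $\kappa=L/\mu$ and $\eps\in(0,1]$. Then Algorithm~\ref{alg:outer} stops almost surely, and its output $\hat\theta$ satisfies $F(\hat\theta)-\min F\le\eps$. Its expected number of vector operations is at most
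\begin{equation}
\label{eq:main}
C\,w^2\,\big(N+\sqrt{N\kappa}\big)\,\log^C(N+\kappa+1)\,\log\frac{2G}\eps,
\end{equation}
where $C$ is an absolute constant. Its expected number of scalar operations is at most $w$ times~\eqref{eq:main}.
\end{theorem}

\begin{remark}[On the rate]
The convergence is linear in the total work, including initialization and all updates of the tree. Logistic regression is the case of~\eqref{eq:F} in which no arc has a successor. So the theorem recovers the accelerated ERM rate, and shows that a coupling of bounded width adds only logarithmic factors to it. We do not claim a lower bound in our model of computation.
\end{remark}

\begin{theorem}
\label{thm:2}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, suppose that $F$ has a minimizer of norm at most a known $B>0$. For $\eps\in(0,1]$, a point $\hat\theta$ with $F(\hat\theta)-\min F\le\eps$ can be computed within the bounds of Theorem~\ref{thm:1}, with $\kappa=LB^2/\eps$. Up to logarithmic factors, this takes $w^2\big(N+B\sqrt{NL/\eps}\big)$ vector operations.
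\end{theorem}

The next proposition contains everything that the analysis needs from Section~\ref{sec:tree}.

\begin{proposition}
\label{prop:tree}
The tree can be built in $N$ units. Fix the stored values and $\Delta^k$.
\begin{enumerate}
\item[(a)] Computing $(r_i^k,v_i^k)$ for one node, or refreshing one node, costs one unit.
\item[(b)] Drawing $\zeta^k$ costs one unit and does not use the sketch. Moreover,
\[
\E\zeta^k=X^\top(r^{k+1}-r^k)\qquad\text{and}\qquad\E\|\zeta^k\|^2\le\|\Pi\bar H^{-1/2}X\|_F^2\,\|\eta^k\|^2.
\]
\item[(c)] Call the sketch \emph{accurate} if $|\widehat M_I-M_I|\le M_I/\Lambda$ for all intervals $I$ of the tree. This fails with probability at most $4N\exp(-\Lambda^2/8)$.
\item[(d)] Drawing the marks costs one unit, plus one unit per candidate. For any fixed accurate sketch, the marks have exactly the law prescribed in line~5 of Algorithm~\ref{alg:phase}, and the mean number of candidates is at most $3\sum_i\lambda_{i,k}$.
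\end{enumerate}
\end{proposition}

\section{Applications}
\label{sec:applications}

\paragraph{The Cox partial likelihood.}
Discard the patients censored before the first failure, and sort the others by time. Give node $i$ an arc with feature $x_i$ and no successor. If $i<N$, give it a second arc with feature $0$ and successor $i+1$. All offsets are zero. Let $q_i$ be the fraction of the failures whose risk set is $\{i,\dots,N\}$; this allows for ties in~\eqref{eq:cox}. Put $h(\theta)=\mathrm{pen}(\theta)-\frac1n\sum_{i\in D}x_i^\top\theta$.

Then $F$ is~\eqref{eq:cox}, the width is $1$, and each $x_P$ is the feature of one patient. Each bracket in~\eqref{eq:cox} is nonnegative, and is at most $\log N$ at $\theta=0$. If the penalty is minimal at $0$, we may therefore take $G=\max(1,\log N)$.

\begin{corollary}
\label{cor:cox}
Let the penalty be closed, $\mu$-strongly convex and minimal at $0$, and let $\kappa=\max_i\|x_i\|^2/\mu$. For every dataset and every $\eps\in(0,1]$, an $\eps$-minimizer of~\eqref{eq:cox} is computed with an expected $\Ot((N+\sqrt{N\kappa})\log(2/\eps))$ vector and scalar operations. For the elastic-net, the expected running time is $\Ot(d(N+\sqrt{N\kappa})\log(2/\eps))$.
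\end{corollary}

With features of bounded norm, the ridge parameters $1/\sqrt n$ and $1/n$ used by~\cite{achab} both give a nearly linear time. The Lasso is covered by Theorem~\ref{thm:2}. Strata are handled by listing their chains one after the other.

\paragraph{Left truncation and time-dependent covariates.}
In the counting process formulation~\citep{ag} with piecewise constant covariates, the data consist of $M$ records. Each has a feature vector, is at risk during an interval, and ends in at most one failure. The risk sets are no longer nested.

Build a balanced binary tree on the failure times, and store each record at the $O(\log M)$ vertices that partition its interval. For a vertex $J$, let $Y_J$ be the value at its parent ($0$ for the root) plus the sum of $\exp(x^\top\theta)$ over the records stored at $J$. The risk set sums are the values at the leaves. Each nonzero $Y_J$ is computed by a chain of nodes as above. List these chains in post-order. An arc that crosses a given position then leads either to the next node of the current chain or to the first node of the chain of an ancestor. Hence $N=O(M\log M)$ and $w=O(\log M)$, and Corollary~\ref{cor:cox} holds with $M$ in place of $N$.

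\paragraph{Conditional Random Fields.}
Consider a linear-chain CRF~\citep{crf} with $K$ labels, trained on $n$ sequences of total length $M$. Its backward recursion is
\[
Z_{(j,a)}=\sum_{a'=1}^K\exp\big(x_j(a,a')^\top\theta\big)\,Z_{(j+1,a')}.
\]
Splitting each sum into binary sums gives~\eqref{eq:rec} with $N=O(K^2M)$ and $w=O(K)$, and with one source of weight $1/n$ per sequence. A configuration is a labeling of one sequence, so $L$ is the largest squared norm of the feature vector of a labeling. For fixed $K$, Theorem~\ref{thm:1} gives $\Ot(M+\sqrt{M\kappa})$ vector operations per digit, however strongly the labels are correlated.

With the same smoothness bound, accelerated methods that sample whole sequences of equal length cost $\Ot(M+M\sqrt{\kappa/n})$. We gain the square root of the sequence length in the second term. For a single sequence, the cost drops from $M\sqrt\kappa$ to $M+\sqrt{M\kappa}$.

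\section{Conclusion}

The risk sets of the Cox model do not prevent variance reduction from reaching its ERM rate, and neither does a sum-product recursion of bounded width. The reason is that a recursive gradient method travels a short distance in the metric of the barrier, so that most terms of the recursion rarely need to be recomputed.

This is a complexity result, and we report no experiments. The logarithmic factors are large, the arithmetic is exact, and the tree stores $\Ot(wN)$ dense vectors even when the features are sparse. Turning the method into a practical solver remains open.

\appendix

\section{Proofs}
\label{sec:proofs}

Throughout, $L=1$. The constants hidden in $O(\cdot)$ in the lemmas do not depend on $C_0$, which is chosen last. In particular, we may assume that $\log m\le\Lambda$, that the tree has depth at most $\Lambda/10$, and that $\Lambda$ exceeds any given absolute constant.

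\subsection{Proof of Proposition~\ref{prop:tree}}
\label{app:tree}

\begin{proof}
\emph{Size of the tree.}
Suppose that column $j$ of $A$ meets an arc of $I$ but is not internal to $I$. Either $j>\max I$, or $j\in I$ is a successor of an arc owned by a node before $I$. There are at most $w$ columns of each kind. So $I$ passes at most $2w$ rows, and the root passes none. Each interval thus works on $O(w)$ rows and $O(w)$ columns of $A$. Computing $Q_I$, by a fixed deterministic rule, takes $O(w^3)$ scalar operations. Applying it takes $O(w^2)$ vector operations.

Let $\mathcal N_I$ be the set of free rows created at $I$ or below it. Attach an independent standard Gaussian vector of $\R^{\Lambda^4}$ to each of the $4w$ possible row positions of each interval. These vectors form the sketch; write $\mathbf g_\nu$ for the one at the position of $\nu$. At $I$ we store
\[
\sum_{i\in I}\bar\omega_i,\qquad\sum_{\nu\in\mathcal N_I}\|\tilde x_\nu\|^2,\qquad
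\Sigma_I=\Lambda^{-2}\sum_{\nu\in\mathcal N_I}\mathbf g_\nu a_\nu^\top .
\]
They are obtained from the children and from the free rows of $I$ in $O(w\Lambda^4)$ vector operations. Changing one node only affects its ancestors. This gives the cost of building and of updating the tree.

\emph{The projection.}
The matrices $Q_I$ compose to an orthogonal matrix $Q$, and every row of the transformed matrix is a pivot row or a free row. We claim that the pivot rows of $Q\bar H^{-1/2}A$ are linearly independent. Take a nontrivial combination of them, and a minimal interval $I$ at which some coefficient is nonzero. The other rows involved are combinations of rows passed by $I$ and of rows of arcs outside $I$. These vanish on the columns internal to $I$, where the pivot rows of $I$ are independent. So the combination is not zero.

It follows that $Q$ maps $\ker(A^\top\bar H^{-1/2})$ onto the vectors supported on the free rows. For $z\in\R^{d+2}$, put $\eta(z)=\Pi\bar H^{-1/2}[X,-o,-c]z$. Then $Q\eta(z)$ equals $a_\nu^\top z$ on each free row $\nu$, and $0$ on the pivot rows.

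We can now evaluate $\eta(z)$ from the root down. Suppose that we know its coordinates on the rows passed by $I$. Its pivot coordinates at $I$ are zero, and its free coordinates at $I$ cost $O(w)$ inner products. Multiplying by $Q_I^\top$ gives its coordinates on the rows passed by the children, or the block $\eta(z)_i$ if $I=\{i\}$. With $z=(\theta^k,1,k)$, Equations~\eqref{eq:solution} and~\eqref{eq:model} give $(r_i^k,v_i^k)$. This proves~(a).

\emph{Proof of (b).}
From now on $z=(\Delta^k,0,1)$, so that $\eta(z)=\eta^k$. The row $\nu$ is drawn by one descent in the tree. We have
\[
X^\top(r^{k+1}-r^k)=(Q\bar H^{-1/2}X)^\top Q\eta^k=\sum_\nu(a_\nu^\top z)\tilde x_\nu=\E\zeta^k .
\]
Also $\E\|\zeta^k\|^2\le\bar L\sum_\nu(a_\nu^\top z)^2=\bar L\|\eta^k\|^2$ and $\bar L=\|\Pi\bar H^{-1/2}X\|_F^2$.

\emph{Proof of (c).}
By orthogonality, $M_I$ is the squared norm of the coordinates of $\eta^k$ on the rows passed by $I$, plus $\sum_{\nu\in\mathcal N_I}(a_\nu^\top z)^2$. We define $\widehat M_I$ by replacing this last sum with $\|\Sigma_Iz\|^2$. In law, this multiplies the sum by a chi-square variable with $\Lambda^4$ degrees of freedom, divided by $\Lambda^4$. That factor lies in $[1-1/\Lambda,1+1/\Lambda]$ except with probability $2\exp(-\Lambda^2/8)$. There are fewer than $2N$ intervals.

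\emph{Proof of (d).}
A walk needs two estimates per level and one exact block, which is one unit. With an accurate sketch, each branching probability is at least $1-2/\Lambda$ times its exact counterpart. Hence
\[
\widehat M\hat p_i\ge(1-2/\Lambda)^{1+\Lambda/10}\|\eta_i^k\|^2\ge\|\eta_i^k\|^2/2,
\]
and the marking probability is never truncated. By Poisson thinning, the walks mark the nodes independent Poisson numbers of times, with means $\Lambda^7m\ell_{i,k}^2$. The second kind of candidates adds independent Poisson numbers with means $\Lambda^7\bar\omega_i$. This is the prescribed law. The bound on the number of candidates follows from $2\widehat M\le3\|\eta^k\|^2$.
\end{proof}

\subsection{Preliminaries to the proofs of Theorems~\ref{thm:1} and~\ref{thm:2}}

The first two lemmas describe flows and bound the variance of the gradient increment. They are the reason why no mixing time appears.

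\begin{lemma}
\label{lem:flows}
Let $r$ be a flow. Draw a configuration $P$ by choosing the source according to $q$, and the arc $e$ with probability $r_e/r_{i+}$ at each node $i$ that is met.
\begin{enumerate}
\item[(i)] We have $\P(e\in P)=r_e$. In particular, $r_{i+}\le1$ and $\|X^\top r\|\le1$.
\item[(ii)] Formula~\eqref{eq:dual} holds.
\item[(iii)] If $A^\top\rho=0$, then $\ip\rho{X\theta}^2\le\rho^\top\grad^2\phi(r)\rho\cdot\E(x_P^\top\theta)^2$ for all $\theta$.
\item[(iv)] A flow $r^\circ$ with all entries at least $1/(2N^2)$ can be computed in $O(N)$ scalar operations.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use induction on the node $j$. No node is met twice, so the event that $j$ is the source and the events $\{e\in P\}$ with $j\in S_e$ are disjoint. Thus $j$ is met with probability $q_j+\sum_{e:j\in S_e}r_e=r_{j+}$, and each $e\in E_j$ is used with probability $r_e$. It follows that $X^\top r=\E x_P$.

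(ii) Put $u_i=\log Z_i(\theta)$ and $\pi_e=\exp(b_e+x_e^\top\theta+(Au)_e)$. By~\eqref{eq:rec}, $\pi$ is a probability on each $E_i$. Since $f(\theta)=\ip qu=-\ip r{Au}$, we get
\[
f(\theta)-\ip r{X\theta}+\phi(r)=\sum_i\sum_{e\in E_i}r_e\log\frac{r_e}{r_{i+}\pi_e}\ge0 .
\]
Equality holds for the flow defined recursively by $r_e=r_{i+}\pi_e$.

(iii) This is the Cram\'er--Rao inequality. For small $a$, the vector $r+a\rho$ is a flow, under which $x_P^\top\theta$ has mean $\ip{r+a\rho}{X\theta}$. Differentiating at $a=0$ gives $\ip\rho{X\theta}=\E[(x_P^\top\theta)\,W]$, where
\[
W=\sum_i\sum_{e\in E_i\cap P}\Big(\frac{\rho_e}{r_e}-\frac{\rho_{i+}}{r_{i+}}\Big).
\]
Reveal the source, and then the choices at the nodes in increasing order. The terms of the outer sum are martingale differences. Therefore $\E W^2=\sum_i\sum_{e\in E_i}r_e(\rho_e/r_e-\rho_{i+}/r_{i+})^2=\rho^\top\grad^2\phi(r)\rho$. We conclude by the Cauchy--Schwarz inequality.

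(iv) For each node $j$ that is not a source, choose an arc $e(j)$ with $j\in S_{e(j)}$. Going backwards, define $n_e=1+\sum_{j:e(j)=e}n_{j+}$, where $n_{j+}=\sum_{e\in E_j}n_e$. Each $n_{j+}$ counts distinct arcs, so $n_{j+}\le2N$. Going forwards, split the mass of each node among its arcs proportionally to $n_e$. At a source, $r^\circ_{j+}\ge1/N\ge n_{j+}/(2N^2)$. At any other node, $r^\circ_{j+}\ge r^\circ_{e(j)}\ge n_{j+}/(2N^2)$ by induction. In both cases $r^\circ_e\ge n_e/(2N^2)$ for $e\in E_j$.
\end{proof}

\begin{lemma}
\label{lem:trace}
If $\grad^2\phi(r)\preceq2\bar H$ for some flow $r$, then $\|\Pi\bar H^{-1/2}X\|_F^2\le2$.
\end{lemma}

\begin{proof}
Fix $\theta$, and put $\eta=\Pi\bar H^{-1/2}X\theta$ and $\rho=\bar H^{-1/2}\eta$. Then $A^\top\rho=0$ and $\|\eta\|^2=\ip\rho{X\theta}=\rho^\top\bar H\rho$. Lemma~\ref{lem:flows}(iii) gives $\|\eta\|^2\le2\,\E(x_P^\top\theta)^2$. Summing over $\theta$ in an orthonormal basis gives the bound $2\,\E\|x_P\|^2\le2$.
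\end{proof}

\begin{lemma}
\label{lem:sc}
Let $\Psi$ be $\psi_{i,t}/t$ plus a linear function, and let $r_i>0$.
\begin{enumerate}
\item[(i)] If $a=(\rho^\top\grad^2\Psi(r_i)\rho)^{1/2}\le1/3$, then $r_i+\rho>0$ and
\[
(1-\tfrac32a)^2\,\grad^2\Psi(r_i)\preceq\grad^2\Psi(r_i+\rho)\preceq(1-\tfrac32a)^{-2}\,\grad^2\Psi(r_i).
\]
\item[(ii)] If $\grad\Psi(r_i)^\top\grad^2\Psi(r_i)^{-1}\grad\Psi(r_i)\le1/9$, then $\Psi(r_i)-\inf\Psi\le1$.
\end{enumerate}
The same holds if $\phi_i$ is replaced by a linear function.
\end{lemma}

\begin{proof}
Put $u_e=\rho_e/r_e$ and $\bar u=\sum_er_eu_e/r_{i+}$. The second and third derivatives of $\phi_i$ in the direction $\rho$ are
\[
\sum_er_e(u_e-\bar u)^2\qquad\text{and}\qquad-\sum_er_eu_e^3+r_{i+}\bar u^3=-\sum_er_e(u_e-\bar u)^2(u_e+2\bar u).
\]
Those of $-\sum_e\log r_e$ are $\sum_eu_e^2$ and $-2\sum_eu_e^3$. Hence $|\Psi'''|\le3\|u\|_\infty\Psi''\le3(\Psi'')^{3/2}$ in every direction, and $\frac94\Psi$ is standard self-concordant on the positive orthant.

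We use two facts about such functions~\citep[Section~4.1]{nesterov}. A step of local norm $a'<1$ stays in the domain, and changes the Hessian by a factor between $(1-a')^2$ and $(1-a')^{-2}$. A point with Newton decrement $a'<1$ is within $-a'-\log(1-a')$ of the minimum. Applying them to $\frac94\Psi$ gives (i) and (ii).
\end{proof}

We now study one attempt of Algorithm~\ref{alg:phase}. Let $\omega_{i,k}$ be the value of $\omega_i$ at $(r_i^k,v_i^k,t_k)$, whether or not the algorithm computes it. Let $\bar\omega_{i,k}$ be the value stored during step $k$. Note that $\omega_i\ge1/m$, and that
\begin{equation}
\label{eq:smalls}
\omega_i\le1\quad\Longrightarrow\quad s_i=\Lambda^{-4}\log(m\omega_i)\le\Lambda^{-3}.
\end{equation}
The next lemma follows one node between two refreshes.

\begin{lemma}
\label{lem:interval}
Let $k_0$ be the last time before $k$ at which node $i$ was refreshed. Put $\tau=k-k_0$, $\bar\omega=\omega_{i,k_0}$ and $\bar\ell=\sum_{j=k_0}^{k-1}\ell_{i,j}$. If $\bar\ell+\tau\bar\omega\le\Lambda^{-5}$, then $r_i^k>0$, $\grad^2\phi_i(r_i^k)\preceq2\bar H_i$ for the matrix stored at time $k_0$, and
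\begin{equation}
\label{eq:interval}
\omega_{i,k}+\frac\tau4\,\bar\omega^2\le\bar\omega+C_1\sum_{j=k_0}^{k-1}\Big(\Lambda^2\ell_{i,j}^2+\frac{\Lambda^8}{m^2}\Big)
\end{equation}
for an absolute constant $C_1$.
\end{lemma}

\begin{proof}
We drop the index $i$. Bars denote values at time $k_0$, and plain letters $r,v,\xi,s,H$ denote values at time $k$. We have $\bar s\le\Lambda^{-3}$ by~\eqref{eq:smalls}, and $|\log(t_k/\bar t)|\le\tau/m\le\tau\bar\omega\le\Lambda^{-5}$.

Since $\bar t\ge t/2$, the displacement $r-\bar r$ has local norm at most $\sqrt2\,\bar\ell$ for $\psi_{\bar t}/\bar t$. By Lemma~\ref{lem:sc}(i), $r>0$, and $\grad^2\psi_{\bar t}$ is within a factor $1+O(\bar\ell)$ of $\bar H$ on the segment from $\bar r$ to $r$. Since $\phi_i$ is convex, changing $\bar t$ to $t_k$ costs a further factor $1+O(\tau/m)$. So $H$ is within a factor $1+O(\bar\ell+\tau/m)$ of $\bar H$. In particular, $\grad^2\phi_i(r)\preceq H\preceq2\bar H$.

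By~\eqref{eq:model}, $v-\bar v=\bar H(r-\bar r)-\tau\bar\omega\bar\xi$. Therefore, with $1/r$ taken entrywise,
\[
\xi=(1-\tau\bar\omega)\bar\xi+\big[\bar H(r-\bar r)-\grad\psi_{\bar t}(r)+\grad\psi_{\bar t}(\bar r)\big]+(t_k-\bar t)/r .
\]
We measure the three terms in the norm $u\mapsto(u^\top\bar H^{-1}u/\bar t)^{1/2}$. The first has norm $(1-\tau\bar\omega)\bar s$. The second has norm $O(\bar\ell^2)$, by the comparison of Hessians. The third has norm $O(\tau/m)$, because $\bar H\succeq\frac12H\succeq\frac12t_k\diag(r)^{-2}$. Passing to the norm defined by $H$ and $t_k$, we obtain
\[
s\le(1-\tau\bar\omega)\bar s+O(\Lambda^{-3}\bar\ell+\tau/m).
\]
Thus $\omega_{i,k}\le\bar\omega\exp(-a_1+a_2)$, where $a_1=\tau\bar\omega\log(m\bar\omega)$ and $a_2=O(\Lambda\bar\ell+\Lambda^4\tau/m)$ both lie in $[0,1]$. We have $\exp(-a_1+a_2)\le1-a_1/2+2a_2$. We also have $\bar\omega^2\log(m\bar\omega)\ge\bar\omega^2-9/m^2$, as one sees by separating the cases $m\bar\omega\ge3$ and $1\le m\bar\omega<3$. Hence
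\[
\omega_{i,k}\le\bar\omega-\frac\tau2\bar\omega^2+\frac{9\tau}{2m^2}+\sum_{j=k_0}^{k-1}\bar\omega\cdot O\Big(\Lambda\ell_{i,j}+\frac{\Lambda^4}m\Big).
\]
Each term of the sum is at most $\bar\omega^2/4+O(\Lambda^2\ell_{i,j}^2+\Lambda^8/m^2)$, which gives~\eqref{eq:interval}.
\end{proof}

The following lemma is the core of the proof.

\begin{lemma}
\label{lem:phase}
Let $h$ be $\mu$-strongly convex with $\mu\ge1/N$. From a centered state, each attempt of Algorithm~\ref{alg:phase} succeeds with probability at least $1/2$. So a phase returns a well centered state, at an expected cost of $O(m)$ units. The same holds if $X=0$ and the $\phi_i$ are replaced by linear functions.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:tree} and the cap on the number of candidates, an attempt costs $O(m)$ units, including its final test. In Steps~1 to~4 we study an \emph{ideal} attempt, in which the marks have exactly the prescribed law and there is no cap. Step~5 returns to the implementation.

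Let $\E_k$ be the expectation given all draws made before step $k$. These draws determine $\Delta^k$, $\eta^k$ and the rates $\lambda_{i,k}$. Put $\ell_k^2=\sum_i\ell_{i,k}^2$. Call step $k$ \emph{irregular} if one of the following holds:
\begin{enumerate}
\item[(A)] $\sum_{j\le k}\ell_j^2>\Lambda^{-11}$;
\item[(B)] some node $i$, last refreshed at a time $k_0\le k$, has $\sum_{j=k_0}^{k-1}(\ell_{i,j}+\bar\omega_{i,j})>\Lambda^{-5}/2$.
\end{enumerate}
Let $\sigma$ be the first irregular step, with $\sigma=m$ if there is none, and let $\sigma'=\min(\sigma+1,m)$. The events $\{k<\sigma\}$ and $\{k<\sigma'\}$ are determined before step $k$. If $\sigma<m$, we stop the ideal attempt just after drawing $\zeta^\sigma$.

\medskip\noindent
\emph{Step 1: the linear models are valid up to time $\sigma$.}
Put
\[
U_i=C_1\sum_{j<\sigma}\Big(\Lambda^2\ell_{i,j}^2+\frac{\Lambda^8}{m^2}\Big),\qquad\text{so that}\qquad\sum_iU_i\le2C_1\Lambda^{-9}\le\Lambda^{-8}.
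\]
We show by induction that Lemma~\ref{lem:interval} applies to every node at every time $1\le k\le\sigma$. If it applies up to time $k$, summing~\eqref{eq:interval} over consecutive intervals gives
\begin{equation}
\label{eq:telescope}
\omega_{i,k}+\frac14\sum_{j=k_1}^{k-1}\bar\omega_{i,j}^2\le\omega_{i,k_1}+U_i
\end{equation}
for every refresh time $k_1\le k$ of node $i$. Each stored value is one of the $\omega_{i,j}$ with $j\le k$, so taking $k_1=0$ yields
\begin{equation}
\label{eq:stored}
\sum_i\bar\omega_{i,k}\le\sum_i(\omega_{i,0}+U_i)\le2\Lambda^{-8}.
\end{equation}
If $k<\sigma$, then (A) fails at step $k$, so $\ell_{i,k}+\bar\omega_{i,k}\le\Lambda^{-11/2}+2\Lambda^{-8}\le\Lambda^{-5}/2$. Since (B) fails too, the hypothesis of Lemma~\ref{lem:interval} holds at time $k+1$. This completes the induction.

We draw two consequences. First, for $k<\sigma'$, the vector $r^k$ is a flow and $\grad^2\phi(r^k)\preceq2\bar H$. By Lemma~\ref{lem:trace} and Proposition~\ref{prop:tree}(b),
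\begin{equation}
\label{eq:variance}
\E_k\|\zeta^k\|^2\le2t\,\ell_k^2 .
\end{equation}
When $X=0$ this bound is trivial. Second, let $\varphi_k=c^\top\bar H^{-1}c/t$, with the values stored during step $k$. By~\eqref{eq:smalls}, $\varphi_k\le2\Lambda^{-6}\sum_i\bar\omega_{i,k}^2$. Using~\eqref{eq:telescope} for the steps before $\sigma$, and~\eqref{eq:stored} for step $\sigma$, we get
\begin{equation}
\label{eq:forcing}
\sum_{k<\sigma'}\varphi_k\le2\Lambda^{-6}\big(8\Lambda^{-8}+4\Lambda^{-16}\big)\le17\Lambda^{-14}.
\end{equation}

\medskip\noindent
\emph{Step 2: the energy inequality.}
Let $\cE_k=\|\Delta^k\|^2/(\gamma t)$, where $\Delta^k$ is defined by~\eqref{eq:step} also for $k=\sigma'$. The input is centered, so $\cE_0\le\Lambda^{-12}$. The map $\prox_{\gamma h}$ is $(1+\gamma\mu)^{-1}$-Lipschitz, and $\Delta^{k+1}$ is the difference of its values at $\theta^{k+1}-\gamma g^{k+1}$ and $\theta^k-\gamma g^k$. Hence
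\[
(1+\gamma\mu)\|\Delta^{k+1}\|\le\|\Delta^k-\gamma\zeta^k\|.
\]
Since $\Pi$ is an orthogonal projection, \eqref{eq:step} gives
\[
\E_k\ip{\Delta^k}{\zeta^k}=\ip{\bar H^{-1/2}X\Delta^k}{\eta^k}=\|\eta^k\|^2+\ip{\bar H^{-1/2}c}{\eta^k}\ge\frac t2\,(\ell_k^2-\varphi_k).
\]
Together with~\eqref{eq:variance} and $\gamma\le1/4$, this shows that, for $k<\sigma'$,
\begin{equation}
\label{eq:energy}
(1+\gamma\mu)^2\,\E_k\cE_{k+1}\le\cE_k-\tfrac12\ell_k^2+\varphi_k .
\end{equation}
Put $e_k=\E[\cE_k\mathbf 1_{k\le\sigma'}]$. Then $(1+\gamma\mu)^2e_{k+1}\le e_k+\E[(\varphi_k-\ell_k^2/2)\mathbf 1_{k<\sigma'}]$. We sum this recursion, and we also unroll it. Using~\eqref{eq:forcing} and $(1+\gamma\mu)^{2m}\ge m\gamma\mu\ge\Lambda^{16}$, we obtain
\begin{equation}
\label{eq:length}
\E\sum_{k<\sigma'}\ell_k^2\le3\Lambda^{-12}\qquad\text{and}\qquad e_m\le18\Lambda^{-14}.
\end{equation}
The error $g^k-X^\top r^k$ is a martingale started at $0$. By~\eqref{eq:variance} and~\eqref{eq:length},
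\begin{equation}
\label{eq:error}
\E\|g^{\sigma'}-X^\top r^{\sigma'}\|^2\le6t\Lambda^{-12}.
\end{equation}

\medskip\noindent
\emph{Step 3: irregular steps are unlikely.}
By~\eqref{eq:length} and Markov's inequality, the probability that $\sigma<m$ and (A) holds at $\sigma$ is at most $3/\Lambda$.

For (B), note that $\bar\omega_{i,j}\ge1/m$ implies $\lambda_{i,j}\ge\Lambda^7(\ell_{i,j}+\bar\omega_{i,j})/2$. Fix $i$ and $k_0$. Until it is stopped at $\sigma$, the process
\[
k\mapsto\mathbf 1\{i\text{ is not marked in steps }k_0,\dots,k-1\}\,\exp\Big(\sum_{j=k_0}^{k-1}\lambda_{i,j}\Big)
\]
is a nonnegative martingale started at $1$. If (B) holds at $\sigma$ for this pair $(i,k_0)$, the martingale exceeds $\exp(\Lambda^2/4)$. This has probability at most $\exp(-\Lambda^2/4)$. There are at most $Nm\le\exp(2\Lambda)$ pairs. Altogether, $\P(\sigma<m)=O(1/\Lambda)$.

\medskip\noindent
\emph{Step 4: the output is well centered.}
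Suppose that $\sigma=m$, and let $\Omega'$ and $\cE'$ be the quantities~\eqref{eq:centered} for the output. Let $\underline\omega_i=\min_{k<m}\bar\omega_{i,k}$. We apply~\eqref{eq:telescope} with $k=m$ twice: from time $0$, and from the refresh that produced $\underline\omega_i$. This gives
\[
\frac m4\,\underline\omega_i^2\le\omega_{i,0}+U_i\qquad\text{and}\qquad\omega_{i,m}\le\underline\omega_i+U_i .
\]
By the Cauchy--Schwarz inequality,
\[
\Omega'\le2\sqrt{2\Lambda^{-8}N/m}+2C_1\Lambda^{-9}\le\Lambda^{-8}/4 .
\]
Next, $t'\ge t/2$ and the proximal operator is nonexpansive, so $\cE'\le4\cE_m+4\gamma\|g^m-X^\top r^m\|^2/t$. By~\eqref{eq:length} and~\eqref{eq:error}, $\E[\cE'\mathbf 1_{\sigma=m}]=O(\Lambda^{-13})$. So the event $\{\sigma=m,\ \cE'>\Lambda^{-12}/4\}$ has probability $O(1/\Lambda)$.

\medskip\noindent
\emph{Step 5: the implementation.}
Draw a sketch. Generate an attempt by using the procedure of Section~\ref{sec:marks} at the steps where the sketch is accurate, and an exact sampler at the other steps. By Proposition~\ref{prop:tree}(b) and~(d), the iterates and the marks have the law of the ideal attempt for \emph{every} value of the sketch. They are therefore independent of the sketch. By Proposition~\ref{prop:tree}(c), the sketch is accurate at all steps, except with probability $4Nm\exp(-\Lambda^2/8)=O(1/\Lambda)$.

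By~\eqref{eq:stored}, the total rate of the steps before $\sigma$ is at most $\Lambda^7m(\Lambda^{-11}+2\Lambda^{-8})\le3m/\Lambda$. The expected number of candidates in the accurate steps before $\sigma$ is thus at most $9m/\Lambda$. This number exceeds $m$ with probability at most $9/\Lambda$.

Outside the exceptional events of Steps~3 to~5, the implemented attempt coincides with the ideal one and succeeds. These events have total probability $O(1/\Lambda)\le1/2$.
\end{proof}

It remains to extract a solution from a centered state, and to find a first centered state.

\begin{lemma}
\label{lem:gap}
Let $h$ be $\mu$-strongly convex with $\mu\ge1/N$, and let $(\theta,r,v,t)$ be centered. Then $\theta^+=\prox_{\gamma h}(\theta-\gamma X^\top r)$ satisfies $F(\theta^+)-\min F\le11Nt$.
\end{lemma}

\begin{proof}
Put $\Gamma=\phi-\ip v\cdot$. The Newton decrement of $(\psi_{i,t}-\ip{v_i}\cdot)/t$ at $r_i$ is $s_i\le\Lambda^{-3}$, so Lemma~\ref{lem:sc}(ii) applies to every node. Let $r'$ be any flow and let $r''=(r+r')/2$. There are at most $2N$ arcs, and $r''\ge r/2$. Hence
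\[
\Gamma(r)\le\Gamma(r'')+t\sum_e\log\frac{r_e}{r''_e}+Nt\le\frac{\Gamma(r)+\Gamma(r')}2+\frac52Nt,
\]
that is, $\Gamma(r)-\Gamma(r')\le5Nt$.

Write $F=f_1+h_1$, with $f_1=f-\ip r{X\cdot}+\phi(r)$. By~\eqref{eq:dual}, $f_1\ge0$. Since $\ip{r'-r}v=\ip{r'-r}{X\theta}$ for all flows $r'$, the bound above and~\eqref{eq:dual} give $f_1(\theta)\le5Nt$. Let $\Delta=\theta^+-\theta$, so that $\|\Delta\|^2\le t\Lambda^{-13}$. As $f_1$ is nonnegative and $1$-smooth, $\|\grad f_1\|^2\le2f_1$, and so $f_1(\theta^+)\le2f_1(\theta)+\|\Delta\|^2$. The function $h_1$ is $\mu$-strongly convex, and $-\Delta/\gamma$ is a subgradient of it at $\theta^+$. Since $\min F\ge\min h_1$, we conclude that
\[
F(\theta^+)-\min F\le10Nt+\|\Delta\|^2+\frac{\|\Delta\|^2}{2\mu\gamma^2}\le11Nt.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:init}
A state with $t=\Lambda^{14}N^2G$, centered for $h_0=h+\frac1{2N}\|\cdot\|^2$, can be computed in $O(\log(\Lambda NG))$ phases.
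\end{lemma}

\begin{proof}
Consider the auxiliary problem with $X=0$, with $\frac12\|\cdot\|^2$ in place of $h$, and with $\phi_i$ replaced by $\phi_i^\circ(r_i)=\sum_{e\in E_i}r_e/r_e^\circ$. Here $r^\circ$ is given by Lemma~\ref{lem:flows}(iv). The state $(0,r^\circ,0,1)$ has all $\xi_i=0$, so $\Omega=N/m$ and $\cE=0$. By Lemma~\ref{lem:phase}, \textsc{Move}$(\Lambda^{14}N^2G)$ gives a well centered state $(0,r,v,t)$ of the auxiliary problem. Since $v\in\range A$, it is also a state of the true problem. We check that it is centered there.

Restoring $\phi_i$ can only increase $H_i$ from its auxiliary value $t\diag(r_i)^{-2}$. It adds $1/r_e^\circ-\log(r_e/r_{i+})+b_e$ to the entry $e$ of $\xi_i$. Multiplied by $r_e$, this quantity is at most $2N^2+1+G$ in absolute value, because $r_{i+}\le1$. So $s_i$ increases by at most $\sqrt2(2N^2+1+G)/t=O(\Lambda^{-14})$, and $\Omega$ at most doubles.

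Let $p$ minimize $f+h_0$. Comparing with $0$ gives $\|p\|^2\le2NG$. Also $p=\prox_{\gamma h_0}(p-\gamma\grad f(p))$, and both $\grad f(p)$ and $X^\top r$ have norm at most $1$. Thus $\|\prox_{\gamma h_0}(-\gamma X^\top r)\|\le2\|p\|+2\gamma$, and $\cE=O(\Lambda NG/t)\le\Lambda^{-12}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:1}}

\begin{proof}
Let $\theta^*$ minimize $F$, and let $F^*=F(\theta^*)$. The Moreau envelope
\[
\widetilde F(p)=\min_\theta\ F(\theta)+\tfrac\beta2\|\theta-p\|^2
\]
is $\beta$-smooth and $\alpha^2\beta$-strongly convex, with minimum $F^*$ at $\theta^*$. The inner minimum is attained at $p-\grad\widetilde F(p)/\beta$. Define
\[
\cL(\vartheta,\vartheta')=\widetilde F(\vartheta)-F^*+\tfrac{\alpha^2\beta}2\|\vartheta'-\theta^*\|^2 .
\]
We use the potential inequality for Nesterov's method (see~\citealp{bansal}, Section~5). For any $\vartheta,\vartheta'$, if $p=(\vartheta+\alpha\vartheta')/(1+\alpha)$ and $\vartheta^+=p-\grad\widetilde F(p)/\beta$, then
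\begin{equation}
\label{eq:nesterov}
\cL\big(\vartheta^+,\ \vartheta+(\vartheta^+-\vartheta)/\alpha\big)\le(1-\alpha)\,\cL(\vartheta,\vartheta').
\end{equation}
The function $(\widetilde F-F^*)^{1/2}$ is $\sqrt{\beta/2}$-Lipschitz. So the square root of the left-hand side of~\eqref{eq:nesterov} is $\sqrt\beta$-Lipschitz in $\vartheta^+$.

Write $\cL_l=\cL(\vartheta_l,\vartheta_l')$. We prove by induction that $\cL_l\le G_l$, and that iteration $l$ starts from a state centered for $h_l$. For $l=0$, this follows from $\cL_0\le2(F(0)-F^*)$ and Lemma~\ref{lem:init}.

Assume it for $l$. The function $h_l$ is at least $1/N$-strongly convex. By Lemmas~\ref{lem:phase} and~\ref{lem:gap}, $\vartheta_{l+1}$ minimizes $f+h_l$ to accuracy $\eps_l=\alpha^2G_l/32$. It is therefore within $\sqrt{2\eps_l/\beta}$ of the exact minimizer, and~\eqref{eq:nesterov} gives
\[
\sqrt{\cL_{l+1}}\le(1-\alpha/2)\sqrt{G_l}+\sqrt{2\eps_l}=(1-\alpha/4)\sqrt{G_l}=\sqrt{G_{l+1}} .
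\]
By the strong convexity of $\widetilde F$, the bound $\cL_j\le G_j$ controls the distance to $\theta^*$ of $\vartheta_j$, of $\vartheta'_j$, and hence of their convex combination $p_j$:
\begin{equation}
\label{eq:centers}
\|p_j-\theta^*\|^2\le\frac{2G_j}{\alpha^2\beta}\qquad\text{for }j\le l+1.
\end{equation}
After line~8, the state is well centered for $h_l$, with $t=32\Lambda^{12}G_l/\alpha^2$. Replacing $h_l$ by $h_{l+1}$ adds an affine function with gradient $\beta(p_l-p_{l+1})$. This leaves $\Omega$ unchanged, and changes $\sqrt\cE$ by at most
\[
\frac{\gamma\beta\|p_{l+1}-p_l\|}{\sqrt{\gamma t}}\le\Big(\frac{8G_l}{\alpha^2t}\Big)^{1/2}=\frac{\Lambda^{-6}}2 .
\]
The state is thus centered for $h_{l+1}$, which completes the induction.

Using~\eqref{eq:centers} again,
\[
F(\vartheta_{l+1})\le\widetilde F(p_l)+\eps_l\le F^*+\tfrac\beta2\|p_l-\theta^*\|^2+\eps_l\le F^*+2G_l/\alpha^2 .
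\]
So the output of line~6 is an $\eps$-minimizer.

We finally count the operations. We have $\alpha^{-2}=1+\kappa/N$. There are $O(\alpha^{-1}\log(4G/(\alpha^2\eps)))$ iterations. Each call to \textsc{Move} in the loop, including the first, changes $t$ by a factor polynomial in $N+\kappa$, and so has $O(\log(N+\kappa))$ phases. The initialization has $O(\log(NG))$ phases. By Lemma~\ref{lem:phase}, a phase costs $O(\Lambda^{17}N)$ units in expectation, whatever its centered input. A proximal step for $h_l$ reduces to one for $h$. Since $N/\alpha\le N+\sqrt{N\kappa}$, the bound~\eqref{eq:main} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:2}}

\begin{proof}
Let $F_\eps=F+\frac\eps{2B^2}\|\cdot\|^2$. We have $F_\eps(0)=F(0)$ and $F_\eps\ge F$, so Assumption~\ref{ass:2} holds for $F_\eps$ with the same $G$. Apply Theorem~\ref{thm:1} to $F_\eps$, with $\mu=\eps/B^2$ and accuracy $\eps/2$. If $\theta^*$ is a minimizer of $F$ of norm at most $B$, then
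\[
F(\hat\theta)\le F_\eps(\hat\theta)\le F_\eps(\theta^*)+\eps/2\le F(\theta^*)+\eps .
\]
Halving the accuracy only changes the constant in~\eqref{eq:main}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Achab et~al.(2015)]{achab}
M.~Achab, A.~Guilloux, S.~Ga\"iffas, and E.~Bacry.
\newblock SGD with variance reduction beyond empirical risk minimization.
\newblock arXiv:1510.04822, 2015.

\bibitem[Allen-Zhu(2017)]{katyusha}
Z.~Allen-Zhu.
\newblock Katyusha: the first direct acceleration of stochastic gradient methods.
\newblock In \emph{STOC}, 2017.

\bibitem[Andersen and Gill(1982)]{ag}
P.~K. Andersen and R.~D. Gill.
\newblock Cox's regression model for counting processes: a large sample study.
\newblock \emph{Annals of Statistics}, 10(4):1100--1120, 1982.

\bibitem[Bansal and Gupta(2019)]{bansal}
N.~Bansal and A.~Gupta.
\newblock Potential-function proofs for gradient methods.
\newblock \emph{Theory of Computing}, 15(4):1--32, 2019.

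\bibitem[Blanchet et~al.(2017)]{blanchet}
J.~Blanchet, D.~Goldfarb, G.~Iyengar, F.~Li, and C.~Zhou.
\newblock Unbiased simulation for optimizing stochastic function compositions.
\newblock arXiv:1711.07564, 2017.

\bibitem[van~den Brand et~al.(2020)]{tall}
J.~van~den Brand, Y.~T. Lee, A.~Sidford, and Z.~Song.
\newblock Solving tall dense linear programs in nearly linear time.
\newblock In \emph{STOC}, 2020.

\bibitem[Carmon et~al.(2019)]{cjst}
Y.~Carmon, Y.~Jin, A.~Sidford, and K.~Tian.
\newblock Variance reduction for matrix games.
\newblock In \emph{NeurIPS}, 2019.

\bibitem[Carmon et~al.(2021)]{ball}
Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford.
\newblock Thinking inside the ball: near-optimal minimization of the maximal loss.
\newblock In \emph{COLT}, 2021.

\bibitem[Carmon et~al.(2024)]{newball}
Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford.
\newblock A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions.
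\newblock In \emph{SODA}, 2024. arXiv:2311.10886.

\bibitem[Cohen et~al.(2019)]{cls}
M.~B. Cohen, Y.~T. Lee, and Z.~Song.
\newblock Solving linear programs in the current matrix multiplication time.
\newblock In \emph{STOC}, 2019.

\bibitem[Cox(1972)]{cox}
D.~R. Cox.
\newblock Regression models and life-tables.
\newblock \emph{Journal of the Royal Statistical Society, Series B}, 34(2):187--220, 1972.

\bibitem[Dong et~al.(2021)]{dly}
S.~Dong, Y.~T. Lee, and G.~Ye.
\newblock A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path.
\newblock In \emph{STOC}, 2021. arXiv:2011.05365.

\bibitem[Foti et~al.(2014)]{foti}
N.~J. Foti, J.~Xu, D.~Laird, and E.~B. Fox.
\newblock Stochastic variational inference for hidden Markov models.
\newblock In \emph{NIPS}, 2014.

\bibitem[Frostig et~al.(2015)]{frostig}
R.~Frostig, R.~Ge, S.~Kakade, and A.~Sidford.
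\newblock Un-regularizing: approximate proximal point and faster stochastic algorithms for empirical risk minimization.
\newblock In \emph{ICML}, 2015.

\bibitem[George(1973)]{george}
A.~George.
\newblock Nested dissection of a regular finite element mesh.
\newblock \emph{SIAM Journal on Numerical Analysis}, 10(2):345--363, 1973.

\bibitem[Iashchinskaia and Gladin(2026)]{gladin}
E.~Iashchinskaia and E.~Gladin.
\newblock Scalable Cox regression via grouped risk sets and sharper LogSumExp rates.
\newblock arXiv:2609.40120, 2026.

\bibitem[Karmarkar et~al.(2026)]{kos}
I.~Karmarkar, L.~O'Carroll, and A.~Sidford.
\newblock Fast, parallel, query-efficient binary classification.
\newblock arXiv:2607.04062, 2026.

\bibitem[Lafferty et~al.(2001)]{crf}
J.~Lafferty, A.~McCallum, and F.~Pereira.
\newblock Conditional random fields: probabilistic models for segmenting and labeling sequence data.
\newblock In \emph{ICML}, 2001.

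\bibitem[Lee et~al.(2019)]{lsz}
Y.~T. Lee, Z.~Song, and Q.~Zhang.
\newblock Solving empirical risk minimization in the current matrix multiplication time.
\newblock In \emph{COLT}, 2019.

\bibitem[Lian et~al.(2017)]{lian}
X.~Lian, M.~Wang, and J.~Liu.
\newblock Finite-sum composition optimization via variance reduced gradient descent.
\newblock In \emph{AISTATS}, 2017.

\bibitem[Lin et~al.(2015)]{catalyst}
H.~Lin, J.~Mairal, and Z.~Harchaoui.
\newblock A universal catalyst for first-order optimization.
\newblock In \emph{NIPS}, 2015.

\bibitem[Nesterov(2004)]{nesterov}
Y.~Nesterov.
\newblock \emph{Introductory Lectures on Convex Optimization}.
\newblock Kluwer, 2004.

\bibitem[Nguyen et~al.(2017)]{sarah}
L.~M. Nguyen, J.~Liu, K.~Scheinberg, and M.~Tak\'a\v{c}.
\newblock SARAH: a novel method for machine learning problems using stochastic recursive gradient.
\newblock In \emph{ICML}, 2017.

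\bibitem[Schmidt et~al.(2015)]{schmidt}
M.~Schmidt, R.~Babanezhad, M.~O. Ahmed, A.~Defazio, A.~Clifton, and A.~Sarkar.
\newblock Non-uniform stochastic average gradient method for training conditional random fields.
\newblock In \emph{AISTATS}, 2015.

\bibitem[Simon et~al.(2011)]{coxnet}
N.~Simon, J.~Friedman, T.~Hastie, and R.~Tibshirani.
\newblock Regularization paths for Cox's proportional hazards model via coordinate descent.
\newblock \emph{Journal of Statistical Software}, 39(5):1--13, 2011.

\bibitem[Tarkhan and Simon(2020)]{tarkhan}
A.~Tarkhan and N.~Simon.
\newblock BigSurvSGD: big survival data analysis via stochastic gradient descent.
\newblock arXiv:2003.00116, 2020.

\bibitem[Wainwright and Jordan(2008)]{wj}
M.~J. Wainwright and M.~I. Jordan.
\newblock Graphical models, exponential families, and variational inference.
\newblock \emph{Foundations and Trends in Machine Learning}, 1(1--2):1--305, 2008.

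\bibitem[Wang and Yang(2022)]{wang}
B.~Wang and T.~Yang.
\newblock Finite-sum coupled compositional stochastic optimization: theory and applications.
\newblock In \emph{ICML}, 2022.

\bibitem[Woodworth and Srebro(2016)]{woodworth}
B.~Woodworth and N.~Srebro.
\newblock Tight complexity bounds for optimizing composite objectives.
\newblock In \emph{NIPS}, 2016.

\bibitem[Xiao and Zhang(2014)]{svrg}
L.~Xiao and T.~Zhang.
\newblock A proximal stochastic gradient method with progressive variance reduction.
\newblock \emph{SIAM Journal on Optimization}, 24(4):2057--2075, 2014.

\end{thebibliography}

\end{document}
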